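# Mathematical Programs with Complementarity Constraints and a Regular Branch: The Exact Worst-Case Number of Multipliers in the Second-Order Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—The second-order sufficient condition allows the multiplier to depend on the critical direction. For programs with complementarity constraints, Izmailov showed that one multiplier serves all directions under the linear independence condition adapted to such programs. We determine how many multipliers can be needed if it is only assumed that some branch of the feasible set satisfies the Mangasarian–Fromovitz condition. Suppose that there are $m$ biactive pairs and that the set of strong stationarity multipliers has dimension $d\ge2$. Then $d\le m-1$, and the worst-case number is exactly the largest number of vertices of a $d$-dimensional polytope with $2m$ facets. Its maximum over $d$ is of order $(27/4)^{m/2}/\sqrt m$. The extremal problems have quadratic data and a critical cone that is a subspace, but they have many variables. With only $m+3$ variables, $2^{m-1}$ multipliers can still be needed. The exact worst case is also found for conventional programs under the Mangasarian–Fromovitz condition.

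## 1. INTRODUCTION

When a mathematical program with complementarity constraints (MPCC) is treated as an ordinary program, its Lagrange multiplier is never unique. Second-order conditions therefore let the multiplier vary with the critical direction. Izmailov [1, Proposition 2] proved that this freedom is unnecessary under the MPCC linear independence constraint qualification: if the second-order sufficient condition holds, then it holds with one universal multiplier. His sensitivity estimates [1, Theorem 8] use the same second-order condition with a much weaker assumption, the existence of one regular branch. We ask what remains of the universal multiplier under that assumption.

A list of all vertices of the multiplier polytope always suffices. Our main result, Theorem 4, shows that in the worst case no shorter list of multipliers does, even for a polytope with as many vertices as McMullen's upper bound theorem [2] permits. This holds in every admissible dimension $d\ge2$, provided that the number of variables is unrestricted. From five biactive pairs onward, more multipliers can be needed than there are branches. We first prove the corresponding result for conventional programs.

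## 2. COUNTING MULTIPLIERS IN CONVENTIONAL OPTIMIZATION PROBLEMS

Consider the mathematical program (MP)

$$f(x)\to\min,\qquad F(x)=0,\quad g(x)\ge0, \tag{2.1}$$

with twice continuously differentiable data on $\mathbb R^n$. Let $\bar x$ be a stationary point with $p$ active inequalities, multiplier set $\Lambda$, and critical cone $C$. Write $Q_\lambda$ for the quadratic form given by the Hessian of the Lagrangian in $x$ at $(\bar x,\lambda)$. It depends affinely on $\lambda$.

### 2.1. Second-Order Conditions and Universal Multipliers

The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $\bar x$ exactly when $\Lambda$ is bounded [3]. In this case, $\Lambda$ is a polytope with at most $p$ facets.

More generally, let $\Lambda$ be any polytope, and let $K\subset\mathbb R^n$ be a closed cone, not necessarily convex. A *family* is an affine mapping $\lambda\mapsto Q_\lambda$ from $\Lambda$ to quadratic forms. We call it *positive on $K$* if

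$$\forall\,\xi\in K\setminus\{0\}\quad\exists\,\lambda\in\Lambda:\quad Q_\lambda(\xi)>0. \tag{2.2}$$

For $K=C$, this is the second-order sufficient condition (SOSC); see [4]. Given a positive family, let $N$ be the least cardinality of a nonempty subset of $\Lambda$ that can replace $\Lambda$ in (2.2). A *universal multiplier* exists when $N=1$.

An affine function attains its maximum over $\Lambda$ at a vertex, so $N$ does not exceed the number of vertices. By the upper bound theorem [2, 5], a polytope of dimension $d\ge1$ with at most $p$ facets has at most

$$U(p,d)=\binom{p-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{p-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}$$

vertices. For $p>d\ge2$, this is also the number of facets of the cyclic $d$-polytope with $p$ vertices. Thus,

$$N\le U(p,d). \tag{2.3}$$

Arutyunov [6] and Anitescu [7] gave examples in which the MFCQ holds and one multiplier is not enough. In the positive direction, Yuan's lemma [8] states that if the maximum of two quadratic forms is nonnegative on a linear space, then some convex combination of them is nonnegative there. Baccari and Trad [9] applied it to problems whose multipliers form a segment. For further results under rank conditions, see [10, 11]. These works concern the case of a single multiplier, and we know of no earlier determination of the worst-case value of $N$.

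We first settle when the pair $(\Lambda,K)$ alone forces $N=1$. The nontrivial sufficiency assertion below is essentially that of [9].

We shall use the following consequence of compactness. If $\alpha\ge0$ and $\beta$ are continuous on a compact set and $\beta>0$ at the zeros of $\alpha$, then $\beta+M\alpha>0$ for all large $M$.

**Theorem 1.** *Let $\dim\Lambda=d$. Every family positive on $K$ has $N=1$ if and only if at least one of the following holds:*

(a) *$d=0$;*

(b) *$K$ lies in a line;*

(c) *$d=1$ and $K\cup(-K)$ is a linear subspace.*

**Proof.** Sufficiency is clear in cases (a) and (b). In case (c), the maximum of the forms at the two endpoints of $\Lambda$ is at least $\varepsilon|\xi|^2$ on $K\cup(-K)$ for some $\varepsilon>0$. Subtract $\varepsilon|\xi|^2$ from both forms and apply Yuan's lemma.

Suppose that (a)–(c) all fail. If $d\ge2$, take linearly independent $\xi^1,\xi^2\in K$. If $d=1$, take $\xi^1,\xi^2\in K\cup(-K)$ with $\xi^1-\xi^2\notin K\cup(-K)$; these vectors are also independent. Write $\xi=w_1\xi^1+w_2\xi^2+\eta$, where $\eta$ is orthogonal to both.

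For $d\ge2$, choose affine functions $\tau_1,\tau_2$ on $\Lambda$ whose joint range contains $[-1,1]^2$. For $d=1$, let $\tau_1$ have range $[-1,1]$ and let $\tau_2=0$. Put

$$Q_\lambda(\xi)=M\left[\tau_1(\lambda)(w_1^2-w_2^2)+\tau_2(\lambda)w_1w_2+|\eta|^2\right]+3w_1w_2-w_1^2-w_2^2 .$$

The maximum of the bracket over $\Lambda$ is nonnegative. On $K\setminus\{0\}$, it can vanish only if $d=1$, $\eta=0$, and $w_1=w_2$. The remaining terms then sum to $w_1^2>0$. Hence the family is positive on $K$ for large $M$. However, $Q_\lambda(\xi^1)+Q_\lambda(\xi^2)=-2$ for every $\lambda$, so $N>1$. ∎

Case (c) shows that, on a subspace, bound (2.3) is never attained for $d=1$. We shall prove that this is the only positive dimension in which the bound can be lowered. The next lemma reduces the task to constructing families.

**Lemma 1.** *Let $\mathcal A\subset\mathbb R^p$ be an affine subspace of dimension $d$ containing a vector $\lambda^0$ with positive components. Let $Q_\lambda$, $\lambda\in\mathcal A$, be quadratic forms on $\mathbb R^k$ depending affinely on $\lambda$. Then there are polynomials $f,g_1,\dots,g_p$ of degree at most two in $x=(z,w)\in\mathbb R^{p-d}\times\mathbb R^k$, vanishing at $\bar x=0$, such that:*

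(a) *the gradient of $f-\langle\lambda,g\rangle$ vanishes at $\bar x$ exactly when $\lambda\in\mathcal A$, and its Hessian form is then $Q_\lambda(w)$;*

(b) *the critical cone at $\bar x$ of the problem $f\to\min$, $g\ge0$ is $\{0\}\times\mathbb R^k$.*

**Proof.** Write $\mathcal A=\{\lambda\mid B^{\mathrm T}\lambda=b\}$, where $B$ has $p-d$ independent columns. Write $Q_\lambda=q_0-\sum_i\lambda_iq_i$ with quadratic forms $q_i$. Set

$$f=\langle b,z\rangle+\tfrac12q_0(w),\qquad g_i=(Bz)_i+\tfrac12q_i(w).$$

Assertion (a) is immediate. The critical cone is given by $Bz\ge0$ and $\langle\lambda^0,Bz\rangle\le0$, which together mean $z=0$. ∎

### 2.2. Positive Families with a Prescribed Diagonal

We want each coordinate vector $e_j\in\mathbb R^k$ to require its own multiplier. This prescribes the diagonal of $Q_\lambda$. The off-diagonal entries must then take care of all other directions, although $k$ may be far larger than $d$.

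An *oval* is a closed, strictly convex, regular $C^1$ curve in the plane. Let $\gamma:[0,1]\to\mathbb R^2$ traverse an oval $\Gamma$ once counterclockwise. Let $u_j=\gamma(\theta_j)$, where $0<\theta_1<\dots<\theta_k<1$. Define

$$A_u(w)=-\sum_{i<j}w_iw_j\det(u_i-u,\;u_j-u),\qquad u\in\mathbb R^2,\quad w\in\mathbb R^k. \tag{2.4}$$

These forms have zero diagonal and depend affinely on $u$.

**Lemma 2.** *There is a compact set $Z$ of pairs $(w,\theta)$, with $|w|=1$ and $\theta\in[0,1]$, such that every unit vector $w$ occurs in some pair and*

$$A_{\gamma(\theta)}(w)\ge0\qquad\forall\,(w,\theta)\in Z.$$

*Equality holds on $Z$ only at the pairs $(\pm e_j,\theta_j)$.*

**Proof.** Let $\mathbf e$ and $\mathbf n$ be the unit tangent and the inner unit normal at $u=\gamma(\theta)$. Put

$$\rho_i=\langle\mathbf n,u_i-u\rangle,\qquad\varepsilon_i=\operatorname{sign}(\theta_i-\theta),\qquad\zeta_i=\varepsilon_i\rho_iw_i .$$

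By strict convexity, $\rho_i\ge0$, with equality exactly when $\theta=\theta_i$. Hence $\Phi(w,\theta)=\sum_i\zeta_i$ is continuous. Moreover, $\Phi(w,1)=-\Phi(w,0)$. Therefore the compact set

$$Z=\{(w,\theta)\mid |w|=1,\ \Phi(w,\theta)=0\}$$

contains a pair with any given unit vector $w$.

Fix $(w,\theta)\in Z$. An index with $\theta_i=\theta$ contributes neither to $\Phi$ nor to (2.4), and we omit it from the sums below. For the other indices, write $u_i-u=\rho_i(\mathbf n+\kappa_i\mathbf e)$. The numbers $\kappa_i$ are distinct, because a line meets $\Gamma$ at most twice.

For $i<j$, the triangle $u,u_i,u_j$ is negatively oriented exactly when $\theta_i<\theta<\theta_j$. Consequently,

$$\det(u_i-u,\;u_j-u)=\varepsilon_i\varepsilon_j\rho_i\rho_j|\kappa_i-\kappa_j|.$$

Since $\sum_i\zeta_i=0$, we obtain

$$A_u(w)=-\sum_{i<j}\zeta_i\zeta_j|\kappa_i-\kappa_j|
=-\int_{\mathbb R}\Big(\sum_{\kappa_i<r}\zeta_i\Big)\Big(\sum_{\kappa_j>r}\zeta_j\Big)dr
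=\int_{\mathbb R}\Big(\sum_{\kappa_i<r}\zeta_i\Big)^2dr .$$

The last integral vanishes only if all $\zeta_i$ are zero. In that case $w_i=0$ whenever $\theta_i\ne\theta$, so $(w,\theta)=(\pm e_j,\theta_j)$ for some $j$. ∎

The last computation is the classical fact that the distance on a line is of negative type [12]. Lemma 2 implies that the three coefficient forms of $A_u$ vanish together exactly on the $k$ coordinate axes. Intersections of three real quadrics with many components are known [13]. We also need the lemma's control over the point $u$.

**Proposition 1.** *Let $P$ be a convex cone with nonempty interior in a finite-dimensional space $E$. Let $\Pi:E\to\mathbb R^3$ be a linear surjection, and let $W\subset\mathbb R^3\setminus\{0\}$ be an open convex cone. Suppose that $y_1,\dots,y_k$ are linear functions on $E$ and that each set*

$$\Pi\{\varphi\in P\mid y_j(\varphi)>0\}$$

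*contains both a point of $W$ and a nonzero point outside $W$.*

*Then there are quadratic forms $Q_\varphi$ on $\mathbb R^k$, linear in $\varphi\in E$, such that $Q_\varphi(e_j)=y_j(\varphi)$ for all $j$ and every $w\ne0$ satisfies $Q_\varphi(w)>0$ for some $\varphi\in P$.*

**Proof.** Choose points $a_j,\hat a_j\in P$ at which $y_j$ is positive, with $\Pi a_j\notin W\cup\{0\}$ and $\Pi\hat a_j\in W$. After a small shift, $\hat a_j\in\operatorname{int}P$. All the points $\Pi\hat a_j$ then lie in the open convex cone $W'=W\cap\Pi(\operatorname{int}P)$.

Take an affine plane that misses the origin and meets every ray of $W$, and identify it with $\mathbb R^2$. Rescale $\hat a_j$ so that $\Pi\hat a_j$ lies in this plane. The set $W'\cap\mathbb R^2$ contains an oval $\Gamma$ surrounding all these points. Indeed, it contains a polygon having them in its interior. If this polygon is given by affine inequalities $\alpha_r\le0$, the curve $\sum_r\exp(R\alpha_r)=1$ is suitable for large $R$.

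Let $T\subset W'\cup\{0\}$ be the closed convex cone generated by $\Gamma$. Since $\Pi\hat a_j\in\operatorname{int}T$ and $\Pi a_j\notin T$, some point strictly between $\hat a_j$ and $a_j$ is mapped to $\partial T$. Thus the open cone

$$O_j=\Pi\{\varphi\in\operatorname{int}P\mid y_j(\varphi)>0\}$$

meets $\partial T$, and so it contains an arc of $\Gamma$. Choose distinct points $u_j\in O_j\cap\Gamma$ and renumber the indices in counterclockwise order. Extend (2.4) linearly from the plane to $\mathbb R^3$, and put

$$Q^M_\varphi(w)=\sum_jy_j(\varphi)w_j^2+MA_{\Pi\varphi}(w).$$

This form has the required diagonal.

Let $(w^0,\theta^0)\in Z$. Choose $\varphi^0\in\operatorname{int}P$ with $\Pi\varphi^0=\gamma(\theta^0)$. If $(w^0,\theta^0)=(\pm e_j,\theta_j)$, require also that $y_j(\varphi^0)>0$, which is possible because $u_j\in O_j$. In either case, Lemma 2 gives $Q^M_{\varphi^0}(w^0)>0$ for some $M\ge0$.

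With a linear right inverse $\Pi^+$ of $\Pi$, set

$$\varphi(\theta)=\varphi^0+\Pi^+\big(\gamma(\theta)-\gamma(\theta^0)\big).$$

For all $(w,\theta)\in Z$ near $(w^0,\theta^0)$, we have $\varphi(\theta)\in P$ and $Q^M_{\varphi(\theta)}(w)>0$. The inequality persists as $M$ increases, since $A_{\gamma(\theta)}(w)\ge0$ on $Z$. Finitely many such neighborhoods cover $Z$, so one value of $M$ serves all unit vectors $w$. ∎

### 2.3. The Exact Worst Case

Let $p>d\ge2$, and fix *nodes* $t_1,\dots,t_p$ satisfying

$$t_1>0,\qquad t_{i+1}\ge10\,t_i. \tag{2.5}$$

Let $E$ be the space of polynomials $\varphi(t)=c_0+c_1t+\dots+c_dt^d$. Let $P\subset E$ be the cone of polynomials that are nonnegative at all nodes. For any linear function $\ell$ positive on $P\setminus\{0\}$, put

$$\Lambda=\{\varphi\in P\mid\ell(\varphi)=1\}. \tag{2.6}$$

The cone $P$ is dual to the cone over a cyclic polytope. Hence $\Lambda$ is a $d$-dimensional polytope with $k=U(p,d)$ vertices. Each vertex is a polynomial with $d$ simple roots, all of them nodes.

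**Proposition 2.** *On polytope (2.6), there is a family positive on $\mathbb R^k$ for which the $k$ sets $\{\varphi\in\Lambda\mid Q_\varphi(e_j)\ge0\}$ are pairwise disjoint.*

**Proof.** To each vertex $a_j$ we shall assign a closed segment $\Sigma_j$ that starts at $a_j$ and runs along an edge. The segments will be pairwise disjoint, and they may reduce to points.

Given such segments, take an affine function $\alpha_j\ge0$ on $\Lambda$ that vanishes exactly on the edge in question. Take an affine function $\beta_j$ such that $\Sigma_j$ is the part of this edge where $\beta_j\ge0$. Put

$$y_j=\beta_j+\delta-\alpha_j/\delta,\qquad\delta>0 .$$

Then $y_j>0$ on $\Sigma_j$. As $\delta\downarrow0$, the compact sets $\{\varphi\in\Lambda\mid y_j(\varphi)\ge0\}$ decrease to $\Sigma_j$. Fix $\delta$ so small that they are pairwise disjoint, and extend each $y_j$ linearly to $E$. It remains to choose the segments, $\Pi$, and $W$ so that Proposition 1 applies.

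*Odd $d$.* Take $\Sigma_j=\{a_j\}$, let $W$ be the open positive octant, and set

$$\Pi\varphi=\Big(\varphi(t_1),\ \varphi(t_p),\ \sum_i\varphi(t_i)\Big).$$

This mapping is onto: its first two components are independent, and only the third is nonzero at $(t-t_1)(t_p-t)$.

Every vertex vanishes at $t_1$ or at $t_p$. Otherwise it would have an odd number of simple roots between two points at which it is positive. Thus $\Pi a_j\notin W$, and clearly $\Pi a_j\ne0$. Interior points of $P$ near $a_j$ satisfy $y_j>0$ and are mapped into $W$. Proposition 1 applies.

*Even $d$.* Take

$$\Pi\varphi=(c_0,c_1,c_2),\qquad W=\{(c_0,c_1,c_2)\mid c_0>0,\ 8c_0c_2>c_1^2\}.$$

We claim that no vertex is mapped into $W\cup\{0\}$, but every vertex has an incident edge meeting $\Pi^{-1}W$.

Put $s_l=1/t_l$, and write a vertex as

$$a(t)=c_0\prod_{l\in J}(1-s_lt),\qquad |J|=d,\quad c_0\ne0 .$$

Let $i=\min J$. By (2.5), $\sum_{l>i}s_l\le s_i/9$. Hence

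$$|c_1/c_0|\ge s_i,\qquad c_2/c_0\le\Big(\frac19+\frac1{162}\Big)s_i^2<\frac{s_i^2}8 .$$

This proves the first part of the claim.

Next we choose a second index $i'\in J$. If $c_0>0$, then $a$ is negative between its two smallest roots. These roots are therefore consecutive nodes, and we set $i'=i+1$. If $c_0<0$, then $a$ is negative to the left of its smallest root and, since $d$ is even, to the right of its largest. Then $i=1$ and $p\in J$, and we set $i'=p$.

In both cases, $c_0(1-s_it)(1-s_{i'}t)$ is positive at every node other than $t_i$ and $t_{i'}$. Therefore

$$h(t)=\prod_{l\in J\setminus\{i,i'\}}(1-s_lt)$$

is nonnegative at those nodes. Also $h(t_{i'})>0$: in the first case all its factors are positive, and in the second case all $d-2$ of them are negative. It follows that

$$\hat a(t)=(1-s_it)^2h(t)$$

belongs to $P$. It vanishes at the $d-1$ nodes indexed by $J\setminus\{i'\}$, but not at $t_{i'}$. Hence $\hat a/\ell(\hat a)$ lies on an edge issuing from $a$. The coefficients of $\hat a$ satisfy

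$$\hat c_0=1,\qquad|\hat c_1|\le(2+\tfrac19)s_i,\qquad\hat c_2\ge s_i^2 ,$$

so $\Pi\hat a\in W$. The claim is established.

An edge that meets $\Pi^{-1}W$ does so in an open interval. On each such edge, mark two distinct points of this interval, dividing the edge into three parts. For each vertex $a_j$, choose one such incident edge, and let $\Sigma_j$ be the closed part containing $a_j$. These segments are pairwise disjoint. One end of each is mapped into $W$, and the other is mapped outside $W\cup\{0\}$. Proposition 1 applies again. ∎

**Theorem 2.** *Let $p>d\ge2$. Consider problems (2.1), in any number of variables, that satisfy the MFCQ and the SOSC at a stationary point with $p$ active inequalities and $\dim\Lambda=d$. The largest value of $N$ among these problems is $U(p,d)$.*

*It is attained by a problem with quadratic data in $U(p,d)+p-d$ variables whose critical cone is a subspace.*

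**Proof.** The upper bound is (2.3). For the lower bound, identify $\varphi\in E$ with $(\varphi(t_1),\dots,\varphi(t_p))\in\mathbb R^p$, and put $\mathcal A=\{\varphi\mid\ell(\varphi)=1\}$. This affine space contains a positive constant polynomial. Apply Lemma 1 to the family of Proposition 2.

The multiplier set of the resulting problem is (2.6), so the MFCQ holds. The SOSC holds because the family is positive. No multiplier serves two of the directions $e_j$, so $N\ge U(p,d)$. ∎

Since Proposition 2 separates the sets defined by *nonstrict* inequalities, even the second-order necessary condition requires $U(p,d)$ multipliers in this example. By compactness, both this property and the SOSC survive all sufficiently small changes of the second derivatives. Whether every polytope of dimension at least two carries a positive family with $N$ equal to its number of vertices is not settled here.

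## 3. MULTIPLIERS AND BRANCHES OF A PROGRAM WITH COMPLEMENTARITY CONSTRAINTS

Consider the MPCC

$$f(x)\to\min,\qquad G(x)\ge0,\quad H(x)\ge0,\quad\langle G(x),H(x)\rangle=0, \tag{3.1}$$

with twice continuously differentiable data. Let $\bar x$ be feasible. Denote the set of *biactive* indices by $I_0=\{i\mid G_i(\bar x)=H_i(\bar x)=0\}$, and put $m=|I_0|$.

For $\lambda=(\lambda_G,\lambda_H)$, let $Q_\lambda$ be the Hessian form at $\bar x$ of

$$\mathcal L(x,\lambda)=f(x)-\langle\lambda_G,G(x)\rangle-\langle\lambda_H,H(x)\rangle .$$

Let $\mathcal A$ be the affine space defined by

$$\frac{\partial\mathcal L}{\partial x}(\bar x,\lambda)=0,\qquad(\lambda_G)_iG_i(\bar x)=(\lambda_H)_iH_i(\bar x)=0\quad\forall\,i,$$

and put

$$\Lambda=\{\lambda\in\mathcal A\mid(\lambda_G)_i\ge0,\ (\lambda_H)_i\ge0\ \ \forall\,i\in I_0\}.$$

We assume throughout that $\Lambda\ne\varnothing$; that is, $\bar x$ is *strongly stationary* [14].

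The critical cone $C$ of (3.1), regarded as an MP, consists of the vectors $\xi$ such that $\langle f'(\bar x),\xi\rangle\le0$ and

$$\langle G_i'(\bar x),\xi\rangle=0\ \text{ if }H_i(\bar x)>0,\qquad\langle H_i'(\bar x),\xi\rangle=0\ \text{ if }G_i(\bar x)>0,$$

$$\langle G_i'(\bar x),\xi\rangle\ge0,\quad\langle H_i'(\bar x),\xi\rangle\ge0\qquad\forall\,i\in I_0 .$$

Put

$$\psi(\xi)=\sum_{i\in I_0}\langle G_i'(\bar x),\xi\rangle\langle H_i'(\bar x),\xi\rangle,\qquad K=\{\xi\in C\mid\psi(\xi)=0\}.$$

The *MPCC-SOSC* is condition (2.2) for these $\Lambda$, $K$, and $Q_\lambda$. From now on, $N$ refers to this condition.

In [1, (6.5)], the condition is stated in terms of the ordinary multipliers $(\mu_G,\mu_H,\nu)$ of (3.1). By [1, Proposition 1], the mapping

$$(\mu_G,\mu_H,\nu)\mapsto\lambda=\big(\mu_G-\nu H(\bar x),\ \mu_H-\nu G(\bar x)\big)$$

takes these triplets onto $\Lambda$, and each $\lambda\in\Lambda$ has a preimage for every sufficiently large $\nu$. On $C$, the Hessian form of the ordinary Lagrangian equals $Q_\lambda+2\nu\psi$. The two formulations are therefore equivalent. The argument of [1, Proposition 2] shows that they also give the same count.

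**Proposition 3.** *Under the MPCC-SOSC, $N$ is the least number of triplets needed in the ordinary SOSC for (3.1) on the whole cone $C$.*

**Proof.** If certain triplets suffice on $C$, then their images suffice on $K$. Conversely, suppose that $\lambda^1,\dots,\lambda^N$ suffice on $K$. Since $\psi\ge0$ on $C$, compactness gives $\max_jQ_{\lambda^j}+2\nu\psi>0$ on the unit vectors of $C$ for all large $\nu$. Take preimages with such a $\nu$. ∎

A *branch* of the feasible set is obtained by keeping one function of each biactive pair as an inequality and setting all other active components of $G$ and $H$ to zero. There are $2^m$ branches. A branch is *regular* if its constraints satisfy the MFCQ at $\bar x$. In dual form, this means:

(R) *Zero is the only vector in $\mathcal A-\mathcal A$ whose $m$ components at the retained inequalities are nonnegative.*

If some branch is regular, then (R) shows that $\Lambda$ is bounded. It is then a polytope with at most $2m$ facets. Moreover, $m$ homogeneous linear inequalities can single out the origin of a nonzero space only if its dimension is at most $m-1$. Thus $d=\dim\Lambda$ is either zero or at most $m-1$.

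## 4. THE NUMBER OF MULTIPLIERS WHEN SOME BRANCH IS REGULAR

The MPCC linear independence condition used in [1, Proposition 2] implies $d=0$. Among problems with a regular branch, the next theorem gives the exact extent to which it can be weakened by a condition on first derivatives at $\bar x$.

**Theorem 3.** *Fix the values and first derivatives of $f$, $G$, and $H$ at a strongly stationary point having a regular branch. The MPCC-SOSC implies the existence of a universal triplet for every choice of second derivatives if and only if $\Lambda$ and $K$ satisfy one of conditions (a)–(c) of Theorem 1.*

**Proof.** The fixed data determine $\Lambda$ and $K$. Every family on $\Lambda$ extends affinely to the whole multiplier space, so it arises from suitable second derivatives. Apply Theorem 1 and Proposition 3. ∎

For $d\le1$ we have $N\le2$, so Theorem 3 determines the worst case. Our main result covers all remaining dimensions.

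**Theorem 4.** *Let $2\le d\le m-1$.*

(a) *Suppose that the MPCC-SOSC holds at a strongly stationary point with $m$ biactive pairs, a regular branch, and $\dim\Lambda=d$. Then $N\le U(2m,d)$.*

(b) *Equality is attained by an MPCC with $m$ pairs and quadratic data in $U(2m,d)+2m-d$ variables. In this problem, all $2^m$ branches are regular, $\Lambda$ contains a vector with positive components, and $K=C$ is a subspace.*

**Proof.** Assertion (a) follows from (2.3).

For (b), take $p=2m$ and $R\ge100$, and set

$$t_{2i-1}=R^{i-1},\quad t_{2i}=10R^{i-1}\quad(i=1,\dots,m),\qquad\ell(\varphi)=\sum_{j=0}^dR^{j^2/2}c_j .$$

These nodes satisfy (2.5). We first show that, for large $R$, the following holds: whichever node is selected from each of the first $d+1$ pairs, $\ell$ is a combination with positive coefficients of the evaluations at the selected nodes.

Use the coordinates $\tilde c_j=R^{j^2/2}c_j$ on $E$, so that $\ell=\sum_j\tilde c_j$. For $\alpha\in\{1,10\}$ and $r=0,\dots,d$, we have

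$$\alpha^{-r}R^{-r^2/2}\varphi(\alpha R^r)=\sum_{j=0}^d\alpha^{j-r}R^{-(j-r)^2/2}\,\tilde c_j .$$

As $R\to\infty$, the coefficient vector on the right tends to the $r$th coordinate vector. For each selection and large $R$, these $d+1$ functionals therefore form a basis, and the coordinates of $\ell$ in this basis are close to one. There are finitely many selections, so one $R$ serves them all. In particular, $\ell$ is positive on $P\setminus\{0\}$.

Construct $f,g_1,\dots,g_{2m}$ from these nodes and this $\ell$ as in the proof of Theorem 2, and put

$$G_i=g_{2i-1},\qquad H_i=g_{2i}.$$

All pairs are biactive at $\bar x=0$, and $\Lambda$ is polytope (2.6). By Lemma 1, $C=\{0\}\times\mathbb R^k$ with $k=U(2m,d)$. All constraint gradients vanish on this subspace, so $K=C$. Proposition 2 gives the MPCC-SOSC and $N\ge k$.

Finally, an element of $\mathcal A-\mathcal A$ is a polynomial $\varphi$ with $\ell(\varphi)=0$. Suppose that it is nonnegative at one node of each pair. By the property of $\ell$ just proved, it vanishes at $d+1$ nodes, and hence it is zero. Thus every branch satisfies (R). ∎

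**Corollary.** *For $m\ge3$, the largest value of $N$ at strongly stationary points with $m$ biactive pairs, a regular branch, and the MPCC-SOSC is $U(2m,m-1)$. This number is of order $(27/4)^{m/2}/\sqrt m$, and it exceeds $2^m$ for every $m\ge5$.*

**Proof.** The definition of $U$ gives

$$\frac{U(p,2r+1)}{U(p,2r)}=\frac{2(p-2r)}p,\qquad\frac{U(p,2r)}{U(p,2r-1)}=\frac{p(p-2r+1)}{2r(p-r)} .$$

Both ratios are at least one when $2r\le p/2$. Hence the maximum is attained at $d=m-1$, and Stirling's formula gives its order.

For $m=3,4,5$, the values are $6$, $12$, and $35>2^5$. Taking the product of an extremal polytope with a segment shows that $U(2m+2,m)\ge2U(2m,m-1)$. The last assertion follows by induction. ∎

## 5. THE CASE OF A TWO-DIMENSIONAL CRITICAL CONE

The extremal problems above use one critical variable for each required multiplier. Exponential growth does not depend on this feature. By Theorem 3, one multiplier is enough when $K$ lies in a line, but exponentially many can be needed when $K$ is a plane.

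The construction combines rotated indefinite forms, of the kind used in [7], with the description of regular polygons by successive reflections from [15, 16].

**Theorem 5.** *For every $m\ge3$, there is an MPCC with $m$ pairs and quadratic data in $m+3$ variables that has a strongly stationary point with the following properties: some branch is regular, $K=C$ is a plane, the MPCC-SOSC holds, and $N=2^{m-1}$.*

**Proof.** Put $q=m-1$ and $\beta=\pi/2^q$. For $s\in\mathbb R^q$, define points of the plane by

$$u^0=(\cos\beta,\sin\beta),\qquad u^j=u^{j-1}+s_jv_j,\qquad v_j=\big(-\sin(2^j\beta),\ \cos(2^j\beta)\big).$$

Impose the constraints

$$0\le s_j\le-2\langle v_j,u^{j-1}\rangle,\qquad j=1,\dots,q. \tag{5.1}$$

We claim that, under the first $j$ of these constraints, $u^j$ ranges over the convex hull of the unit vectors whose polar angles are the odd multiples of $\beta$ in $(0,2^{j+1}\beta)$. This is clear for $j=0$. If it holds for $j-1$, then $\langle v_j,u^{j-1}\rangle<0$, because $2^j\beta\le\pi$. Constraint (5.1) lets $u^j$ run from $u^{j-1}$ to its mirror image in the line of angle $2^j\beta$. The range of $u^j$ is convex, so it is the convex hull of the previous range and its mirror image. This proves the claim.

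Thus $u=u^q$ ranges over a regular $2^q$-gon inscribed in the unit circle. Its inradius is $\cos\beta$. Also, $s_j\le2$ under (5.1).

Let $\mathcal A\subset\mathbb R^{2m}$ be the image of $\mathbb R^q$ under the injective affine mapping

$$(\lambda_G)_j=s_j,\qquad(\lambda_H)_j=-2\langle v_j,u^{j-1}\rangle-s_j\qquad(j\le q),$$

$$(\lambda_G)_m=(\lambda_H)_m=2m-\sum_js_j .$$

The nonnegative part of $\mathcal A$ corresponds to (5.1). Choosing each $s_j$ in turn as the midpoint of its interval gives a positive vector. An element of $\mathcal A-\mathcal A$ is determined by its part $\lambda_G$, whose components sum to zero. Hence the branch that retains all inequalities $G_i\ge0$ satisfies (R).

Set $\rho=\cos\big(\pi/(2^q-1)\big)$, so that $0<\rho<\cos\beta$. Apply Lemma 1 to the forms

$$Q_\lambda(w)=u_1(w_1^2-w_2^2)+2u_2w_1w_2-\rho|w|^2,\qquad w\in\mathbb R^2,$$

and pair the constraint functions according to the components of $\lambda$. The resulting MPCC has $2m-q+2=m+3$ variables, and $K=C$ is a plane.

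For $w=(\cos\frac\alpha2,\sin\frac\alpha2)$, we have

$$Q_\lambda(w)=u_1\cos\alpha+u_2\sin\alpha-\rho .$$

For each $\alpha$, this is positive at some vertex of the polygon. Hence the MPCC-SOSC holds and $N\le2^q$.

On the other hand, $|u|\le1$ for every multiplier. Each multiplier therefore serves at most an open arc of values of $\alpha$ of length $2\pi/(2^q-1)$. Fewer than $2^q$ such arcs cannot cover the circle, so $N=2^q$. ∎
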